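\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}

\title{On convergent variational approximations of
high-dimensional log-concave integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\subsubsection*{Summary}
The accuracy of a Laplace approximation relies on there being a large
amount of information about each variable of integration. We study a
sequence of lower bounds on a $d$-dimensional log-integral which has no
such requirement. The order-$k$ bound solves a convex problem over
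polynomials of degree $k$ in Gaussian variables, and the first-order bound
is the Gaussian variational approximation. For every strongly log-concave
integrand with bounded condition number, we prove that the error is
$O(d/k^2)$, and that this rate is sharp. Under an analyticity condition,
the error decays exponentially in $k^{1/2}$. Under global conditions on
derivatives normalized by effective sample sizes $n_j$, it is
$O(\sum_j n_j^{-k})$. For $k \geq 2$, no method using a fixed number of
derivatives at the mode attains this rate under the same conditions. In a
logistic mixed model whose linear predictors have bounded variance, taking
$k$ of order $\log^2 (nd)$ makes the error in the log-likelihood tend to
zero uniformly, whatever the design and cluster sizes.
\\ \\\textbf{Keywords}: Generalized linear mixed model;
Laplace approximation; Variational approximation; Wiener chaos

\section{Introduction}
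The likelihood of a latent variable model is an integral
\begin{equation}
  \label{eq:L}
  L = \int_{\R^d} \exp\{-g(u)\}\, du,
\end{equation}
whose dimension $d$ usually grows with the sample size $n$. In a
generalized linear mixed model with canonical link, $u$ holds the random
effects and $g(.)$ is strongly convex. We would like a sequence of
approximations to $\ell = \log L$ in which a low order is enough when the
data are informative about $u$, and a higher order can be relied on when
they are not.

Laplace approximations address the first of these needs. \cite{Shun1995}
give a formal series for $\ell$. By bounding its terms, \cite{Ogden2018}
obtains the rate $\sum_j n_j^{-k}$ for the order-$k$ approximation, where
$n_j$ is an effective sample size for $u_j$. Her conditions bound the
absolute row sums of the normalized derivative arrays and of the normalized
inverse Hessian, and she checks them for nested random intercept models.
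Remainder bounds in growing dimension are given by \cite{Tang2021} and
\cite{Katsevich2024}. When $g(.)$ grows at rate $n$, \cite{Katsevich2026}
prove that the order-$k$ error is $O(d^{k+1}/n^k)$, provided that this
quantity tends to zero. The bounds of \cite{KatsevichRigollet2024} for
Gaussian variational approximations also need $n$ to be large relative to
$d$. None of these results gives a small error when many random effects are
each involved in only a few observations.

In Section \ref{sec:main}, we study lower bounds
$\ell_1 \leq \ell_2 \leq \ldots \leq \ell$ which meet both needs for
strongly convex $g(.)$. If the Hessian of $g(.)$ lies between two fixed
multiples of the identity, we show that $\ell - \ell_k = O(d/k^2)$, with no
assumption of sparsity, weak dependence or large sample size. An additional
analyticity condition improves the rate to $d \exp(-ck^{1/2})$. For fixed
$k$, we obtain the rate $\sum_j n_j^{-k}$ when Ogden's row sum conditions
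on third and higher derivatives hold at every $u$, and the eigenvalues of
the normalized Hessian are bounded above and below. No row sum condition on
the inverse Hessian is needed. We show that without one, approximations
based on derivatives at the mode cannot in general improve on the
first-order rate. In Section \ref{sec:glmm}, we give both kinds of result
for logistic mixed models with an arbitrary design.

The bounds come from the variational formula of \cite{Follmer1985} and
\cite{Boue1998}, with the drift restricted to polynomials.
\cite{Tzen2019} approximate the optimal drift by neural networks, and
\cite{Barashkov2020} use perturbative choices of drift in field theory.
Polynomial transport maps were proposed for Bayesian computation by
\cite{ElMoselhy2012}. The approximation rates of \cite{Zech2022} for such
maps deteriorate with $d$ unless the coordinates have decaying influence,
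and the polynomial maps of \cite{Katsevich2026} need $d = o(n)$. Convergent
deterministic methods for weakly interacting integrands are given by
\cite{Gamarnik2024} and \cite{Barvinok2026}. The closest result to our
method of proof is that of \cite{Mikulincer2024}, who bound the first
derivative of the optimally controlled process with respect to its noise.
Our main task is to bound all the higher derivatives, uniformly in $d$.

Our assumptions on $g(.)$ are global, whereas those used for Laplace
approximations are mostly local. Our results concern approximation error:
we do not claim that $\ell_k$ is cheaper to compute than a Monte Carlo
estimate such as that of \cite{Neal2001}.

\section{Error in variational approximations to the log-integral}
\label{sec:main}
\subsection{A sequence of lower bounds}
Suppose that $g(.)$ is convex, with at most quadratic growth, and that
$L < \infty$. Write $\pi(u) = \exp\{-g(u)\}/L$ and
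\[h(u) = g(u) - \tfrac12 |u|^2 - \tfrac{d}{2}\log(2\pi).\]
Let $B$ be a standard Brownian motion in $\R^d$ on $[0,1]$, so that
$L = E \exp\{-h(B_1)\}$. A drift is a process $v$, progressively measurable
with respect to $B$, with $\|v\|^2 = E\int_0^1 |v_t|^2 dt < \infty$. Define
\[U^v = B_1 + \int_0^1 v_t\, dt, \qquad
J(v) = E h(U^v) + \tfrac12 \|v\|^2.\]
The law $q^v$ of $U^v$ satisfies
$\KL\{q^v \,\|\, N_d(0,I)\} \leq \frac12\|v\|^2$ \citep{Lehec2013}, so
\begin{equation}
  \label{eq:KL}
  0 \leq \KL(q^v \,\|\, \pi) \leq \ell + J(v).
\end{equation}

Let $\mathcal{P}_k$ be the closure in $L^2$ of the polynomials of degree at
most $k$ in finitely many values of $B$. Let $\mathcal{A}_k$ be the linear
space of drifts for which the components of $v_t$ lie in $\mathcal{P}_k$.
For $k \geq 1$, we define the order-$k$ approximation and its error by
\[\ell_k = -\inf_{v \in \mathcal{A}_k} J(v), \qquad
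\epsilon_k = \ell - \ell_k \geq 0.\]
This is a convex problem, since $g(.)$ is convex and
$E|\int v_t\, dt|^2 \leq \|v\|^2$. By \eqref{eq:KL}, each bound on
$\epsilon_k$ also bounds the Kullback--Leibler error with which $\pi$ can
be approximated by the law of a Gaussian polynomial of degree $k$.

\subsection{The first-order bound, and a finite-dimensional version}
If $v \in \mathcal{A}_1$, then $q^v$ is Gaussian. Conversely, each
non-singular Gaussian law $q$ equals $q^v$ for its F\"ollmer drift, which
is affine in $B$ and has $\frac12\|v\|^2 = \KL\{q \,\|\, N_d(0,I)\}$. So
$\epsilon_1$ is the infimum of $\KL(q \,\|\, \pi)$ over Gaussian $q$, and
$\ell_1$ is the Gaussian variational approximation, used for mixed models
by \cite{Ormerod2012}.

For a problem with finitely many unknowns, split $[0,1]$ into $m$ equal
steps, with standardized increments $\xi_1, \ldots, \xi_m$. On step $i$,
take the drift to be a polynomial $p_i = p_i(\xi_1, \ldots, \xi_{i-1})$ of
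degree at most $k$. Then
\[J(v) = E h\Big(m^{-1/2}\sum_{i=1}^m \xi_i + m^{-1}\sum_{i=1}^m p_i\Big)
+ \frac{1}{2m}\sum_{i=1}^m E|p_i|^2\]
is a convex function of at most $(md+1)^{k+1}$ coefficients. We write
$\ell_{k,m}$ for the resulting lower bound.

\subsection{Size of arrays}
Write $h^{(r)}(u)$ for the array of $r$th derivatives of $h(.)$. For any
array $S$, let $|S|^2$ be the sum of the squared moduli of its entries. For
a positive definite matrix $G$, let $|S|_G$ be this norm after applying
$G^{1/2}$ to the first index of $S$. We regard an array $T$ with $r+1$
indices as a $d \times d^r$ matrix, so that $TS$ is a vector if $S$ has $r$
indices, and write $\|T\|$ for the operator norm of this matrix.

Say that a symmetric array $T$ has row sums at most $K$ if, whenever one
index is fixed, the absolute values of the entries sum to at most $K$. This
is the notion of size used by \cite{Ogden2018}. It bounds both the row and
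the column sums of the $d \times d^r$ matrix, so it implies $\|T\| \leq K$.

Throughout, $c$ and $C$ are positive absolute constants, and $C_k$ depends
only on $k$. Their values may change from line to line.

\subsection{Assumptions}
Our basic assumption involves only second derivatives.
\begin{condition}
  \label{cond:convex}
  $g(.)$ is twice continuously differentiable, and
  $I \preceq g^{(2)}(u) \preceq (1+\lambda) I$ for all $u$.
\end{condition}

The next condition measures higher derivatives against the local Hessian.
It is an all-order version of the generalized self-concordance of
\cite{Bach2010}. The constant $A > 0$ need not be small.
\begin{condition}
  \label{cond:analytic}
  $h(.)$ is smooth, and for all $u$, all $r \geq 2$, all vectors $a$ and
  all arrays $S$ with $r$ indices,
  \begin{equation}
    \label{eq:sc}
    |a^T h^{(r+1)}(u) S| \leq r!\, A^{r-1} |a|_G\, |S|_G,
  \end{equation}
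  where $G = I + h^{(2)}(u)$.
\end{condition}
Given Condition \ref{cond:convex}, it is sufficient that
$\|h^{(r+1)}(u)\| \leq r!\, A^{r-1}$.

For large-sample results we follow \cite{Ogden2018}. Given positive numbers
$n_1, \ldots, n_d$, let $f^{(r)}(u)$ have entries
$g^{(r)}_{j_1 \ldots j_r}(u)\,(n_{j_1} \cdots n_{j_r})^{-1/r}$.
\begin{condition}
  \label{cond:rows}
  $g(.)$ has $k+2$ continuous derivatives. For all $u$,
  $I \preceq f^{(2)}(u) \preceq (1+\lambda) I$, and $f^{(r)}(u)$ has row
  sums at most $K$ for $3 \leq r \leq k+2$, where $K \geq 1$.
\end{condition}
Condition \ref{cond:rows} implies Condition \ref{cond:convex} in the
normalized parameterization $x_j = n_j^{1/2} u_j$.

\subsection{Error in the order-$k$ bound}
The following three results are proved in Appendix \ref{sec:proofs_main}.
The first bounds the error by the variance of the Hessian,
\[\Omega = E_\pi \big|g^{(2)}(u) - E_\pi g^{(2)}(u)\big|^2.\]
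Under Condition \ref{cond:convex}, $\Omega \leq d\lambda^2/4$.

\begin{theorem}
  \label{thm:universal}
  Under Condition \ref{cond:convex}, for all $k \geq 1$,
  \[\epsilon_k \leq \frac{C\, \Omega}{k^2}\Big(1 + \frac{\lambda}{k}\Big).\]
\end{theorem}

\begin{theorem}
  \label{thm:analytic}
  Under Conditions \ref{cond:convex} and \ref{cond:analytic}, for all
  integers $1 \leq r \leq k$,
  \[\epsilon_k \leq d\, (1+\lambda)^2 \Big(\frac{C A^2 r^2}{k}\Big)^r
  \qquad \text{and} \qquad
  \epsilon_k \leq C d\, (1+\lambda)^2
  \exp\Big(-\frac{c\, k^{1/2}}{1+A}\Big).\]
\end{theorem}

\begin{theorem}
  \label{thm:rate}
  Under Condition \ref{cond:rows}, in the normalized parameterization,
  \[\epsilon_k \leq C_k K^{2k} (1+\lambda)^2 \sum_{j=1}^d n_j^{-k}.\]
\end{theorem}

The condition number does not enter the exponent in Theorem
\ref{thm:analytic}, which will allow us to treat very unbalanced designs.

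As an example, suppose $g = nF$, where
$I \preceq F^{(2)} \preceq (1+\lambda)I$ and, for all $r \geq 2$ and all
$u$, the multilinear form $F^{(r+1)}(u)$ is bounded by $r!\,K^{r-1}$ on
unit vectors. Then $\|F^{(r+1)}\| \leq r!\,(K d^{1/2})^{r-1}$, so Condition
\ref{cond:analytic} holds for $x = n^{1/2}u$ with $A = K(d/n)^{1/2}$.
Taking $r = k$ gives $\epsilon_k = O(d^{k+1}/n^k)$, the rate which
\cite{Katsevich2026} find for Laplace approximations. Here $d/n$ is
unrestricted. If $d$ is any fixed multiple of $n$, then
$\epsilon_k \to 0$ when $k$ is a large enough multiple of $\log^2 d$.

The remaining propositions of Sections \ref{sec:main} and \ref{sec:glmm}
are proved in Appendix \ref{sec:proofs_examples}.
\begin{proposition}
  \label{prop:discrete}
  The bounds in Theorems \ref{thm:universal}--\ref{thm:rate} hold for
  $\ell - \ell_{k,m}$ after adding $d(1+\lambda)^5/m$.
\end{proposition}
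So under Condition \ref{cond:convex} alone, an error of at most $\delta d$
is attained with $k$ and $m$ depending only on $\lambda$ and $\delta$, by a
convex problem whose number of unknowns is polynomial in $d$.

\subsection{Lower bounds on the error}
The rate $d/k^2$ cannot be improved under Condition \ref{cond:convex}.
\begin{proposition}
  \label{prop:sharp}
  For every $d$ and $k$, there is a function $g(.)$ satisfying Condition
  \ref{cond:convex} with $\lambda = 1/4$ for which
  $\epsilon_k \geq c\, d/k^2$.
\end{proposition}

A Laplace approximation of any order, or any resummation of finitely many
terms of the series, depends on $g(.)$ only through finitely many
derivatives at its minimum. Such a method cannot satisfy our theorems.
\begin{proposition}
  \label{prop:mode}
  Let $n \geq 1$, let $q \geq 2$ be an integer, and suppose
  $d \geq C n^2 \log^2 q$. There are functions $g_0(.)$ and $g_1(.)$ with
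  the same minimizer, and the same derivatives there of orders
  $0, \ldots, q$, whose log-integrals differ by at least $c\, d/n$. For
  every $k$, both satisfy Condition \ref{cond:rows} with $n_j = n$,
  $\lambda = 4$ and $K = 2^k k!$. In the normalized parameterization, both
  satisfy Condition \ref{cond:analytic} with $A = 2n^{-1/2}$.
\end{proposition}
On these classes, the worst-case error of a method based at the mode
remains at least of order $d/n$ until it uses $\exp(c\, d^{1/2}/n)$
derivatives, while $\epsilon_k = O(d/n^k)$. In the example, one row of the
normalized inverse Hessian has absolute sum of order $d^{1/2}$, so the
conditions of \cite{Ogden2018} exclude it.

\subsection{Linear reparameterizations}
A linear change of variables, with its Jacobian absorbed into $g(.)$,
leaves $\ell$ and $\ell_1$ unchanged, but may change $\ell_k$ for
$k \geq 2$. Each of our results refers to a stated parameterization. Every
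parameterization gives a valid lower bound, so the supremum of $\ell_k$
over them is an invariant approximation which satisfies all of our upper
bounds on $\epsilon_k$ at once.

\section{Application to likelihood approximation for logistic mixed models}
\label{sec:glmm}
\subsection{The model and its likelihood}
Let $u \sim N_d(0, \Sigma)$, with $\Sigma = \Sigma(\psi)$ positive
definite. Given $u$, let $y_1, \ldots, y_n$ be independent binary responses
with log-odds $\eta_i = X_i^T\beta + Z_i^T u$. Binomial responses are
included by repeating rows of the design. The likelihood for
$\theta = (\beta, \psi)$ has the form \eqref{eq:L}, with
\[g(u) = \sum_{i=1}^n \{b(\eta_i) - y_i \eta_i\}
+ \tfrac12 u^T \Sigma^{-1} u + \tfrac12 \log\det(2\pi\Sigma),\]
where $b(\eta) = \log(1 + e^\eta)$. We place no restriction on the matrix
$Z$ with rows $Z_i^T$, so the random effects may be nested, crossed or
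spatial, and may include slopes. Write
\[\sigma^2 = \max_i Z_i^T \Sigma Z_i\]
for the largest variance of a linear predictor. Poisson responses are not
covered, because $b''(.)$ is then unbounded.

\subsection{Clusters of any size}
\begin{proposition}
  \label{prop:glmm_all}
  In the parameterization $x = \Sigma^{-1/2} u$, Conditions
  \ref{cond:convex} and \ref{cond:analytic} hold with $A = \sigma$ and
  $\lambda = \|Z\Sigma Z^T\|/4 \leq n\sigma^2/4$. Hence, for every design,
  every $y$ and every $\theta$,
  \[0 \leq \ell(\theta) - \ell_k(\theta) \leq C d\, (1+\lambda)^2
  \exp\{-c\, k^{1/2}/(1+\sigma)\}.\]
\end{proposition}
For instance, take independent random intercepts for any number of crossed
factors, with one variance for each factor and at most $n_0$ observations
on each level. Then $\lambda \leq n_0\sigma^2/4$, so the error per random
effect tends to zero as $k$ grows, uniformly in $d$.

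\subsection{Large clusters}
For fixed $k$, the error is governed by the leverages
\[\tau_i = Z_i^T M^{-1} Z_i, \qquad M = \Sigma^{-1} + Z^T Z,\]
which satisfy $\sum_i \tau_i \leq d$.
\begin{proposition}
  \label{prop:glmm_rate}
  Suppose $|E_\theta(\eta_i \mid y)| \leq R$ for all $i$, and let
  $\gamma = e^{-R-k-3}$. In the parameterization $x = (\gamma M)^{1/2} u$,
  \[0 \leq \ell(\theta) - \ell_k(\theta) \leq
  \exp\{C_k(1 + R + \sigma^2)\} \sum_{i=1}^n \tau_i^{k+1}.\]
\end{proposition}
At the true parameter value, Jensen's inequality gives
\[E \max_i |E(\eta_i \mid y)| \leq E\max_i |\eta_i| \leq
\max_i |X_i^T\beta| + \sigma (2 \log 2n)^{1/2}.\]
So if $\sigma$ and the $X_i^T\beta$ are bounded, the exponential factor may
be taken to be $n^{o_p(1)}$.

In a nested random intercept model with any number of levels, the $n_j$
observations in the $j$th smallest-level cluster share the same $Z_i$. Then
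$\tau_i \leq n_j^{-1}$, so $\sum_i \tau_i^{k+1} \leq \sum_j n_j^{-k}$,
which is the rate of \cite{Ogden2018}. For two crossed random intercept
factors, $|Z_i|^2 = 2$. If the non-zero eigenvalues of $Z^TZ$ are at least
$n_*$, then $\tau_i \leq 2/n_*$ and
$\sum_i \tau_i^{k+1} \leq d\,(2/n_*)^k$, however sparse the table is.

\subsection{Impact on approximate likelihood inference}
To carry conclusions over from the exact likelihood, we need the error to
be small uniformly in $\theta$. Suppose $\sigma \leq \sigma_0$ throughout
the parameter space, and let $0 < \delta \leq 1/2$. By Proposition
\ref{prop:glmm_all}, if
\[k \geq C (1+\sigma_0)^2 \log^2\{(1+\sigma_0)\, n d/\delta\},\]
then $0 \leq \ell(\theta) - \ell_k(\theta) \leq \delta$ for all $\theta$
and $y$.

Every likelihood ratio statistic is then within $2\delta$ of its exact
value. For any proper prior, the posterior density of $\theta$ is correct
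to within a factor $e^{\pm\delta}$. A maximizer of $\ell_k(.)$ maximizes
$\ell(.)$ to within $\delta$. These statements hold in finite samples, and
do not depend on the rates at which information grows for the different
components of $\theta$.

\begin{appendices}

\section{Proofs of main results}
\label{sec:proofs_main}
We will use the inequality of \cite{Brascamp1976}: under a density
proportional to $e^{-W}$ with $W^{(2)}$ positive definite,
$\var F \leq E\{\nabla F^T (W^{(2)})^{-1} \nabla F\}$. If
$W^{(2)} \succeq I$, this gives the Poincar\'e inequality
$\var F \leq E|\nabla F|^2$. Condition \ref{cond:convex} is assumed
throughout this appendix.

\subsection{Reduction to the optimal drift}
Write $s = 1-t$ and $V_t(x) = -\log E \exp\{-h(x + B_1 - B_t)\}$. Let
$\nu_{t,x}$ have density proportional to
$\exp\{-|w|^2/2 - h(x + s^{1/2} w)\}$, and cumulant arrays $\kappa_r$. A
shift of variables gives
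\[V_t(x + s^{1/2} y) = V_t(x) + |y|^2/2 - \log E_{\nu_{t,x}} e^{y^T w},\]
so for $t < 1$
\begin{equation}
  \label{eq:Vcum}
  V_t^{(2)} = s^{-1}(I - \kappa_2), \qquad
  V_t^{(r)} = -s^{-r/2}\kappa_r \quad (r \geq 3).
\end{equation}
Differentiating under the integral also gives $\nabla V_t = E_\nu \nabla h$
and $V_t^{(2)} = E_\nu h^{(2)} - \cov_\nu(\nabla h)$. Since
$\kappa_2 \preceq I$, we have $0 \preceq V_t^{(2)} \preceq \lambda I$.

Let $X$ be the strong solution of
\begin{equation}
  \label{eq:follmer}
  dX_t = -\nabla V_t(X_t)\, dt + dB_t, \qquad X_0 = 0,
\end{equation}
and put $v_t^* = -\nabla V_t(X_t)$ and $H_t = V_t^{(2)}(X_t)$. This is
F\"ollmer's process \citep{Follmer1985, Lehec2013}. Its law is Wiener
measure reweighted by $e^{-h}/L$ at the endpoint, and $J(v^*) = -\ell$. In
particular $X_1 \sim \pi$ and, given the path up to time $t$,
$(X_1 - X_t)/s^{1/2}$ has law $\nu_{t,X_t}$. Writing $E_t$ for this
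conditional expectation, and using It\^o's formula,
\begin{equation}
  \label{eq:mart}
  v_t^* = -E_t \nabla h(X_1) = v_0^* - \int_0^t H_{t'}\, dB_{t'}.
\end{equation}

Let $Q_k$ be the projection onto the orthogonal complement of
$\mathcal{P}_k$, where $\mathcal{P}_0$ consists of the constants. We use
three standard facts about Wiener chaos \citep[Chapter 1]{Nualart2006}.
First, $Q_k$ commutes with $E_t$. Second,
$Q_k \int H\, dB = \int Q_{k-1} H\, dB$. Third, the Malliavin derivatives
of $F$ satisfy $E|D^r F|^2 = \sum_{l \geq r} E|F_l|^2\, l!/(l-r)!$, where
$F_l$ is the chaos component of order $l$. Hence
\begin{equation}
  \label{eq:tail}
  E|Q_k F|^2 \leq \frac{(k+1-r)!}{(k+1)!}\, E|D^r F|^2
  \qquad (1 \leq r \leq k+1).
\end{equation}
The functionals we differentiate have bounded Fr\'echet derivatives in the
path $B$, up to the order used. So $D$ is ordinary differentiation with
respect to $\omega \in L^2([0,1]; \R^d)$, when $B_t$ is replaced by
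$B_t + \int_0^t \omega_{t'}\, dt'$. The norms $|.|$ and $\|.\|$ become the
Hilbert--Schmidt and operator norms.

\begin{lemma}
  \label{lem:reduce}
  We have $\frac12\|Q_k v^*\|^2 \leq \epsilon_k \leq \bar\epsilon_k$, where
  \[\bar\epsilon_k = \tfrac12 \|Q_k v^*\|^2
  + \tfrac{\lambda}{2} E|Q_k X_1|^2.\]
  Moreover, for $0 \leq r \leq k$, provided the derivatives exist,
  \begin{equation}
    \label{eq:reduce}
    \bar\epsilon_k \leq \frac{(k-r)!}{(k+1)!}
    \big\{E|D^{r+1}\nabla h(X_1)|^2 + \lambda E|D^{r+1} X_1|^2\big\}.
  \end{equation}
\end{lemma}
\begin{proof}
  Expand $J(v^* + w)$ for a drift $w$. The linear term is
  $E\int \{v_t^* + \nabla h(X_1)\}^T w_t\, dt$, which is zero by
  \eqref{eq:mart}. Since $0 \preceq h^{(2)} \preceq \lambda I$,
  \begin{equation}
    \label{eq:quad}
    \tfrac12\|w\|^2 \leq \ell + J(v^* + w) \leq
    \tfrac12\|w\|^2 + \tfrac{\lambda}{2}
    E\Big|\int_0^1 w_t\, dt\Big|^2.
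  \end{equation}
  If $v^* + w \in \mathcal{A}_k$, then $\|w\| \geq \|Q_k v^*\|$. The choice
  $w = -Q_k v^*$ is allowed because $Q_k$ commutes with $E_t$, and it has
  $\int w_t\, dt = -Q_k X_1$. This proves the first claim. By
  \eqref{eq:mart}, $\|Q_k v^*\|^2 \leq E|Q_k \nabla h(X_1)|^2$, so
  \eqref{eq:reduce} follows from \eqref{eq:tail}.
\end{proof}
We prove each theorem by bounding $\bar\epsilon_k$.

\subsection{Two flows and their derivatives}
Besides \eqref{eq:follmer}, we use an auxiliary flow to represent
$V = V_{1-s}$ for a fixed $s \in (0,1]$. Differentiating such a flow is a
dynamic form of the representation of \cite{Helffer1994}. Let
$W(u) = h(u) + |u|^2/(2s)$, let $B'$ be a Brownian motion on $[0,\infty)$,
and for $x \in \R^d$ let
\begin{equation}
  \label{eq:langevin}
  dU_t = \{-\nabla W(U_t) + x/s\}\, dt + 2^{1/2} dB'_t, \qquad U_0 = 0.
\end{equation}
The stationary density is proportional to $\exp\{-h(u) - |u-x|^2/(2s)\}$,
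with mean $x - s\nabla V(x)$. Solutions driven by the same noise contract
at rate $1/s$, so
\begin{equation}
  \label{eq:muN}
  \mu_N(x) = \frac1N \int_0^N E U_t\, dt \to x - s\nabla V(x)
  \quad \text{as $N \to \infty$},
\end{equation}
locally uniformly in $x$.

Let $Y_t^{(r)}$ denote $D^r X_t/r!$ for \eqref{eq:follmer}, or the $r$th
derivative of $U_t$ with respect to $x$, divided by $r!$, for
\eqref{eq:langevin}. For \eqref{eq:follmer}, put $W = V_t$. In both cases,
with derivatives of $W$ evaluated along the path,
\begin{equation}
  \label{eq:lin}
  \dot Y^{(r)}_t = -W^{(2)} Y^{(r)}_t + \phi^{(r)}_t, \qquad
  Y_0^{(r)} = 0.
\end{equation}
Here $\phi_t^{(1)}\omega = \omega_t$ for \eqref{eq:follmer}, and
$\phi^{(1)}_t = I/s$ for \eqref{eq:langevin}. For $r \geq 2$, the chain
rule gives
\begin{equation}
  \label{eq:chain}
  \phi^{(r)} = -\sum_{P} \frac{|p_1|! \cdots |p_j|!}{r!}\,
  W^{(j+1)} \big(Y^{(|p_1|)} \otimes \cdots \otimes Y^{(|p_j|)}\big).
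\end{equation}
The sum is over partitions $P = (p_1|\ldots|p_j)$ of $\{1, \ldots, r\}$
with $j \geq 2$ blocks, labelled so that $1 \in p_1$, and the $i$th factor
acts on the indices in $p_i$.

We have $Y_t^{(r)} = \int_0^t \Phi(t,t')\, \phi^{(r)}_{t'}\, dt'$, where
$\Phi$ is the propagator of \eqref{eq:lin}. Its norm is at most $1$ for
\eqref{eq:follmer}, and at most $e^{-(t-t')/s}$ for \eqref{eq:langevin}. In
both cases $\|Y^{(1)}_t\| \leq 1$.

\subsection{Proof of Theorem \ref{thm:universal}}
The key point is that convexity alone controls every derivative of $V_t$
for $t<1$. The use of the Poincar\'e inequality to bound cumulants is
familiar from work on the Kannan--Lov\'asz--Simonovits conjecture; see
\cite{Eldan2013} for the role of the third cumulant. We iterate it on
Appell polynomials, and claim no novelty for the first bound below.

\begin{lemma}
  \label{lem:cum}
  Let $\nu$ have density proportional to $\exp\{-|w|^2/2 - \varphi(w)\}$,
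  where $\varphi(.)$ is convex with bounded continuous Hessian. For
  $r \geq 1$ and any fixed matrix $\Lambda \succeq 0$,
  \[\|\kappa_{r+1}\| \leq r!, \qquad
  \big|\kappa_{r+1} - 1_{\{r=1\}}(I+\Lambda)^{-1}\big|^2 \leq
  (r!)^2 E_\nu |\varphi^{(2)} - \Lambda|^2.\]
\end{lemma}
\begin{proof}
  For a symmetric array $S$ with $r$ indices, let $\Psi_S(w)$ be the
  contraction of $S$ with the $r$th derivative of
  $e^{y^Tw}/E_\nu e^{y^Tw}$ at $y = 0$. Then $E_\nu \Psi_S = 0$ and
  $E_\nu (w \Psi_S) = \kappa_{r+1} S$. Also
  $\partial_i \Psi_S = r \Psi_{S_i}$, where $S_i$ is $S$ with one index
  fixed at $i$. Applying the Poincar\'e inequality $r$ times gives
  $E_\nu \Psi_S^2 \leq (r!)^2 |S|^2$. Therefore
  \begin{equation}
    \label{eq:appell}
    |\cov_\nu(F, \Psi_S)| \leq r!\, |S|\, (E_\nu|\nabla F|^2)^{1/2}.
  \end{equation}
  Taking $F = a^T w$ proves the first bound. Integration by parts gives
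  $E_\nu\{(w + \nabla\varphi)\Psi_S\} = E_\nu \nabla\Psi_S
  = 1_{\{r=1\}} S$, so
  \[(I+\Lambda)\kappa_{r+1} S - 1_{\{r=1\}} S
  = -\cov_\nu(\nabla\varphi - \Lambda w, \Psi_S).\]
  Apply \eqref{eq:appell} to each component, take the supremum over
  $|S| = 1$ separately for each, and sum the squares. Since
  $\|(I+\Lambda)^{-1}\| \leq 1$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
  Let $\bar H = E_\pi h^{(2)}$ and
  $\delta_t^2 = E_t|h^{(2)}(X_1) - \bar H|^2$, so that
  $E\delta_t^2 = \Omega$. Apply Lemma \ref{lem:cum} to $\nu_{t,x}$ with
  $\Lambda = s\bar H$. By \eqref{eq:Vcum}, $H_t$ is within distance
  $\delta_t$ of a non-random matrix in the norm $|.|$, and for $r \geq 2$
  \[\sup_x \|V_t^{(r+1)}(x)\| \leq r!\, s^{-(r+1)/2}, \qquad
  |V_t^{(r+1)}(X_t)| \leq r!\, s^{-(r-1)/2} \delta_t.\]

  We claim that $\|D^r X_t\| \leq C_r s^{-(r-1)/2}$. This holds for
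  $r = 1$. If it holds below order $r \geq 2$, each term of
  \eqref{eq:chain} has norm at most
  $C_r s^{-(j+1)/2} s^{-(r-j)/2} = C_r s^{-(r+1)/2}$, and integrating over
  time proves the claim.

  By the chain rule, $D^4 H_t$ is a sum of terms in which $j$ indices of
  $V_t^{(j+2)}(X_t)$ are acted on by $D^{r_1}X_t, \ldots, D^{r_j}X_t$,
  where $r_1 + \cdots + r_j = 4$. The norm $|.|$ of such a term is at most
  $C \delta_t s^{-j/2} s^{-(4-j)/2} = C\delta_t s^{-2}$. Combining
  \eqref{eq:tail} for $k \geq 4$ with the bound
  $E|Q_0 H_t|^2 \leq \Omega$, we obtain for all $k \geq 1$
  \[E|Q_{k-1} H_t|^2 \leq C\,\Omega \min\{1, (ks)^{-4}\}.\]
  By \eqref{eq:mart}, $X_1 = B_1 + v_0^* - \int_0^1 s H_t\, dB_t$. The
  It\^o isometry now gives
  \begin{align*}
    \|Q_k v^*\|^2 &= \int_0^1 s\, E|Q_{k-1}H_t|^2\, dt
    \leq C\,\Omega\, k^{-2}, \\
    E|Q_k X_1|^2 &= \int_0^1 s^2\, E|Q_{k-1}H_t|^2\, dt
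    \leq C\,\Omega\, k^{-3},
  \end{align*}
  and the result follows from Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}
\begin{lemma}
  \label{lem:DX}
  Under Condition \ref{cond:analytic},
  $\|D^r X_1\| \leq 4\, r!\, (CA)^{r-1}$ for all $r \geq 1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
  We have $\|h^{(j+1)}\| \leq (1+\lambda)\, j!\, A^{j-1}$ for all
  $j \geq 1$. So by the chain rule and Lemma \ref{lem:DX},
  \[\frac{\|D^r \nabla h(X_1)\|}{r!} \leq (1+\lambda) \sum_{j=1}^r A^{j-1}
  \binom{r-1}{j-1} 4^j (CA)^{r-j} \leq 4(1+\lambda)(C'A)^{r-1},\]
  where $C' = C + 4$. An operator $T$ with values in $\R^d$ has
  $|T|^2 \leq d\,\|T\|^2$, so \eqref{eq:reduce} gives
  \[\bar\epsilon_k \leq C d\,(1+\lambda)^2 \binom{k+1}{r+1}^{-1} (r+1)!\,
  (CA)^{2r} \qquad (0 \leq r \leq k).\]
  For $r \geq 1$, $\binom{k+1}{r+1} \geq (k/r)^r$ and
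  $(r+1)! \leq (2r)^r$, which proves the first bound, with a constant
  $C \geq 1$. For the second, take $r$ to be the integer part of
  $(k/C)^{1/2}/\{e(1+A)\}$, using the last display if this is zero.
\end{proof}

To prove Lemma \ref{lem:DX}, we need two auxiliary results. Suppose that
$W$ satisfies \eqref{eq:sc}, with a matrix $\Gamma$ in place of $G$. Then
\eqref{eq:chain} gives
\begin{equation}
  \label{eq:force}
  |\phi^{(r)} S|_{\Gamma^{-1}} \leq \sum_P
  \frac{j!\, |p_1|! \cdots |p_j|!}{r!}\, A^{j-1}
  \Big(\sum_\alpha |Y^{(|p_1|)} S_\alpha|_\Gamma^2\Big)^{1/2}
  \prod_{i=2}^j \|Y^{(|p_i|)}\|.
\end{equation}
Here $S_\alpha$ runs over the slices of $S$ obtained by fixing the indices
outside $p_1$ in an orthonormal basis, so
$\sum_\alpha |S_\alpha|^2 = |S|^2$. Rewritten as a sum over ordered block
sizes $r_1 + \cdots + r_j = r$, the combinatorial weight in
\eqref{eq:force} becomes $j r_1/r \leq 2^{j-1}$.

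\begin{proposition}
  \label{prop:flow}
  In \eqref{eq:lin}, suppose there are positive definite matrices
  $\Gamma_t$ and a real $\rho$ such that, along the path,
  $2W^{(2)} \succeq \Gamma_t + \rho I$ and $W$ satisfies \eqref{eq:sc} with
  $\Gamma_t$ in place of $G$. Write
  $\langle F \rangle_t = \int_0^t e^{-\rho(t-t')} F_{t'}\, dt'$. If
  $\langle |\phi^{(1)}\omega|^2_{\Gamma^{-1}} \rangle_t \leq 4|\omega|^2$
  for all $t$ and $\omega$, then $\|Y_t^{(r)}\| \leq 4 (96A)^{r-1}$.
\end{proposition}
\begin{proof}
  If $\dot y = -W^{(2)} y + \phi$ and $y_0 = 0$, then
  \[\frac{d}{dt}|y|^2 \leq -\rho|y|^2 - \tfrac12 |y|_\Gamma^2
  + 2|\phi|^2_{\Gamma^{-1}}.\]
  So $|y_t|^2$ and $\langle |y|_\Gamma^2 \rangle_t$ are both at most
  $4\langle |\phi|^2_{\Gamma^{-1}} \rangle_t$.

  Let $a_r$ be the least constant such that $|Y_t^{(r)}S|^2$ and
  $\langle |Y^{(r)}S|_\Gamma^2 \rangle_t$ are at most $a_r^2|S|^2$ for all
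  $t$ and $S$. Then $a_1 \leq 4$. By \eqref{eq:force} and Minkowski's
  inequality,
  \[a_r \leq 2\sum_{j \geq 2} (2A)^{j-1}
  \sum_{r_1 + \cdots + r_j = r} a_{r_1} \cdots a_{r_j} \qquad (r \geq 2).\]
  Put $e_r = 4A\, a_r (96A)^{-r}$. Then $e_1 \leq 1/6$ and
  $e_r \leq \sum_{j \geq 2}\sum e_{r_1} \cdots e_{r_j}$. If
  $e_1 + \cdots + e_{r-1} \leq 1/4$, then
  $e_2 + \cdots + e_r \leq \sum_{j \geq 2} 4^{-j} = 1/12$, and so
  $e_1 + \cdots + e_r \leq 1/4$. By induction every $e_r \leq 1/6$, which
  is the result.
\end{proof}

\begin{proposition}
  \label{prop:preserve}
  If $h(.)$ satisfies Condition \ref{cond:analytic} with constant $A$, then
  each $V_t(.)$ satisfies it with constant $192A$ and
  $G = I + V_t^{(2)}$.
\end{proposition}
\begin{proof}
  Fix $s$ and use the flow \eqref{eq:langevin}. Let
  $G_t = I + h^{(2)}(U_t)$, so $G_t \preceq W^{(2)}$. Proposition
  \ref{prop:flow} applies with $\Gamma = W^{(2)}$ and $\rho = 1/s$, and
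  gives $\|Y^{(r)}_t\| \leq a_r := 4(96A)^{r-1}$. Each derivative of
  $\mu_N$ is therefore bounded uniformly in $N$, so \eqref{eq:muN} may be
  differentiated any number of times. Define
  \[[y]^2 = \frac1N E\int_0^N |y_t|^2_{G_t}\, dt, \qquad
  [\phi]_*^2 = \frac1N E\int_0^N |\phi_t|^2_{G_t^{-1}}\, dt,\]
  and let $q_N(a)^2 = |a|^2 + a^T(I - \mu_N^{(1)})a/s$. Then
  $q_N(a) \to |a|_{I + V^{(2)}(x)}$. For an array $S$, let $q_N(S)^2$ be
  the sum of $q_N(.)^2$ over the vectors obtained by fixing all indices but
  the first.

  Any solution of $\dot y = -W^{(2)}y + \phi$ with $y_0 = 0$ satisfies
  \begin{equation}
    \label{eq:energy}
    \int_0^N y^T W^{(2)} y\, dt \leq \int_0^N y^T\phi\, dt,
  \end{equation}
  and hence $[y] \leq [\phi]_*$. For $y = Y^{(1)}a$ we need a sharper
  bound. Here $\phi = a/s$, so \eqref{eq:energy} and $|a-y|^2 \geq 0$ give
  \[\int_0^N y^T h^{(2)} y\, dt \leq \frac1s\int_0^N (a^Ty - |y|^2)\, dt
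  \leq \frac1s\int_0^N (|a|^2 - a^Ty)\, dt.\]
  As $|y| \leq |a|$, we have $[Y^{(1)}a] \leq q_N(a)$.

  Now use \eqref{eq:force} with $\Gamma = G$. Since $1 \in p_1$, the slices
  satisfy $\sum_\alpha q_N(S_\alpha)^2 = q_N(S)^2$. By induction, for
  $r \geq 2$,
  \[[Y^{(r)}S] \leq [\phi^{(r)}S]_* \leq b_r\, q_N(S),\]
  where $b_1 = 1$ and
  $b_r = \sum_{j \geq 2}(2A)^{j-1}\sum_{r_1 + \cdots + r_j = r}
  b_{r_1}a_{r_2}\cdots a_{r_j}$. Put $z = (192A)^{-1}$, so that
  $2A\sum_r a_r z^r = 1/12$. Each partial sum $\Theta$ of
  $\sum_r b_r z^r$ satisfies $\Theta \leq z + \Theta/11$. Hence
  $\Theta - z \leq z/10$, and $b_r \leq (192A)^{r-1}$.

  Finally, let $w$ solve the backward equation
  $-\dot w = -W^{(2)}w + a/s$ with $w_N = 0$. Integrating the derivative of
  $w^T Y^{(r)}S$ gives
  \begin{equation}
    \label{eq:dual}
    \frac1s\int_0^N a^T Y^{(r)}S\, dt = \int_0^N w^T\phi^{(r)}S\, dt.
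  \end{equation}
  The case $r = 1$, $S = a$ shows that
  $\int a^Tw\, dt = \int a^TY^{(1)}a\, dt$. So the argument used for
  $Y^{(1)}a$, with time reversed, gives $[w] \leq q_N(a)$. For $r \geq 2$,
  \eqref{eq:dual} then gives
  \[s^{-1}|a^T\mu_N^{(r)}S| \leq r!\,[w]\,[\phi^{(r)}S]_*
  \leq r!\, b_r\, q_N(a)\, q_N(S).\]
  By \eqref{eq:muN}, the left side tends to $|a^TV^{(r+1)}(x)S|$ as
  $N \to \infty$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:DX}]
  Apply Proposition \ref{prop:flow} to the flow \eqref{eq:follmer}, with
  $\Gamma_t = I + H_t$, $\rho = -1$, and the constant $192A$ from
  Proposition \ref{prop:preserve}. The remaining hypothesis holds because
  $\langle |\omega|^2_{\Gamma^{-1}} \rangle_t \leq e\,|\omega|^2$ for
  $t \leq 1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\cite{Ogden2018} bounds connected products of derivative arrays, which
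requires row sums of the inverse Hessian. Only tree-shaped products arise
here, and for these an operator norm bound on each edge is enough. We state
the argument in a form which also covers Proposition \ref{prop:glmm_rate}.

\begin{lemma}
  \label{lem:tree}
  Let $h(.)$ have $k+2$ continuous derivatives, and let $K \geq 1$. Suppose
  that for each $u$ and $3 \leq r \leq k+2$ we can write
  $h^{(r)}(u) = T(r-2)$, where $T(\zeta) = \sum_i e^{c_i\zeta}T_i$ is a
  finite sum with real $c_i$ and symmetric arrays $T_i$, and
  \[\|T(\zeta)\| \leq K \quad (\re\zeta = 0), \qquad
  |T(\zeta)|^2 \leq K^2\Delta \quad (\re\zeta = k).\]
  Then $\bar\epsilon_k \leq C_k K^{2k}(1+\lambda)^2\Delta$.
\end{lemma}
\begin{proof}
  For $3 \leq r \leq k+2$, take a tree with $r$ free legs, in which each
  vertex $i$ has degree $r_i \geq 3$, counting legs. Place an array
  $h^{(r_i)}(u_i)$ at each vertex, for any points $u_i$. Place an operator
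  of norm at most $1$ on each edge and leg, and sum over the internal
  indices. The operator on a leg may take values in $\R^d$ or in
  $L^2([0,1];\R^d)$. Let $\mathcal{T}_r$ be the closed convex hull of the
  resulting arrays.

  We first show that $|T|^2 \leq K^{2k}\Delta$ for all
  $T \in \mathcal{T}_{k+2}$. It is enough to consider one tree. It has
  $\sum_i (r_i - 2) = k$, and so at most $k$ vertices. Replace the array at
  vertex $i$ by the corresponding $T(\zeta_i)$. By the three-lines theorem,
  the logarithm of the norm $|.|$ of the result, maximized over the
  imaginary parts, is a convex function of $(\re\zeta_i)$. The point
  $(r_i - 2)$ is a convex combination of the points at which one
  $\re\zeta_i$ is $k$ and the rest are $0$. At such a point, root the tree
  at that vertex. The root has norm $|.|$ at most $K\Delta^{1/2}$. Every
  other vertex acts on a single index as a linear map of norm at most $K$,
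  and every edge or leg as a map of norm at most $1$. This proves the
  claim.

  The sets $\mathcal{T}_r$ are preserved by applying an operator of norm at
  most $1$ to an index. Joining members of $\mathcal{T}_r$ and
  $\mathcal{T}_{r'}$ along one index gives a member of
  $\mathcal{T}_{r+r'-2}$. For the flow \eqref{eq:langevin},
  $\|Y^{(1)}\| \leq 1$ and $\int\|\Phi(t,t')\|\, dt' \leq s \leq 1$. So
  induction in \eqref{eq:chain} gives
  $Y^{(r)}_t \in C_k\, s\, \mathcal{T}_{r+1}$ for $2 \leq r \leq k+1$.
  Derivatives in \eqref{eq:muN} converge as distributions, $V$ is smooth,
  and $\mathcal{T}_{r+1}$ is closed and convex. Hence
  $V^{(r+1)}(x) \in C_k\mathcal{T}_{r+1}$.

  The same induction for the flow \eqref{eq:follmer} now gives
  $D^rX_1 \in C_k\mathcal{T}_{r+1}$ for $2 \leq r \leq k+1$. By the chain
  rule, $D^{k+1}\nabla h(X_1) \in C_k(1+\lambda)\mathcal{T}_{k+2}$. The
  result follows from \eqref{eq:reduce} with $r = k$.
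\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
  Let $T(\zeta)$ have entries
  $f^{(r)}_{j_1\ldots j_r}(n_{j_1}\cdots n_{j_r})^{-\zeta/(2r)}$. In the
  normalized parameterization, $h^{(r)} = T(r-2)$. If $\re\zeta = 0$, then
  $T(\zeta)$ has row sums at most $K$. If $\re\zeta = k$, we use the
  inequality of arithmetic and geometric means, as in \cite{Ogden2018}, to
  give
  \[|T(\zeta)|^2 \leq K\sum_{j_1,\ldots,j_r}|f^{(r)}_{j_1\ldots j_r}|\,
  \frac1r\sum_{i=1}^r n_{j_i}^{-k} \leq K^2\sum_{j=1}^d n_j^{-k}.\]
  So Lemma \ref{lem:tree} applies with $\Delta = \sum_j n_j^{-k}$.
\end{proof}

\section{Proofs for examples and further results}
\label{sec:proofs_examples}

\begin{proof}[Proof of Proposition \ref{prop:discrete}]
  Let $t_i = i/m$, and put
  $\bar v_t = E(v^*_{t_i} \mid \xi_1, \ldots, \xi_i)$ for
  $t_i \leq t < t_{i+1}$. By \eqref{eq:mart},
  $E|v_t^* - v^*_{t_i}|^2 \leq d\lambda^2/m$. The derivative $Dv^*_{t_i}$
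  has kernel $-H_{t_i}\Phi(t_i,t')$ for $t' \leq t_i$, which is
  $\lambda^2$-Lipschitz in $t'$ in operator norm. It therefore differs from
  its average on each step by at most $\lambda^2/m$. The Gaussian
  Poincar\'e inequality, conditional on the increments, gives
  $E|v^*_{t_i} - \bar v_t|^2 \leq d\lambda^4/m^2$. These two errors are
  orthogonal, so $\|v^* - \bar v\|^2 \leq d(1+\lambda)^4/m$.

  The drift $(I - Q_k)\bar v$ has the required polynomial form. It differs
  from $v^*$ by $(I - Q_k)(\bar v - v^*) - Q_kv^*$, and these two terms lie
  in orthogonal chaoses. So \eqref{eq:quad} gives
  $\ell - \ell_{k,m} \leq \bar\epsilon_k
  + \frac12(1+\lambda)\|v^* - \bar v\|^2$, and each theorem was proved for
  $\bar\epsilon_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
  Let $\alpha = 6k^{1/2}$ and
  $h(u) = \sum_j\{u_j^2/16 + \cos(\alpha u_j)/(8\alpha^2)\}$, so that
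  $0 \preceq h^{(2)} \preceq I/4$. Each component of $v^*$ depends only on
  the same component of $B$. By Lemma \ref{lem:reduce}, it is enough to
  show that $\|Q_kv^*\|^2 \geq c/k^2$ when $d = 1$. Write $\|.\|_2$ for the
  $L^2$ norm of a random variable.

  The operator $\mathcal{E} = \int_0^1E_t\, dt$ is self-adjoint, with
  $0 \preceq \mathcal{E} \preceq I$. By \eqref{eq:mart},
  \[(I + \mathcal{E}/8)X_1 = B_1 + \mathcal{E}\sin(\alpha X_1)/(8\alpha).\]
  So $\|X_1 - \bar X\|_2 \leq 1/(8\alpha)$, where
  $\bar X = (I + \mathcal{E}/8)^{-1}B_1 = \int_0^1(1 + s/8)^{-1}dB_t$ is
  $N(0, 8/9)$. By the Hermite expansion of the sine,
  $\|Q_k\sin(\alpha\bar X)\|_2^2$ is the probability that a Poisson
  variable with mean $32k$ is odd and exceeds $k$. This is at least $1/4$.
  Since $h'(.)$ is $\frac14$-Lipschitz,
  \[\|Q_kv_1^*\|_2 \geq \|Q_kh'(\bar X)\|_2 - \frac{1}{32\alpha}
  \geq \frac{1}{32\alpha}.\]
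  By \eqref{eq:mart}, $\|v_1^* - v_t^*\|_2 \leq s^{1/2}/4$. So
  $\|Q_kv_t^*\|_2 \geq 1/(64\alpha)$ whenever $s \leq (16\alpha)^{-2}$, and
  $\|Q_kv^*\|^2 \geq c\,\alpha^{-4}$, as required.
\end{proof}

In the next proof and the last, $\chi_q(.)$ is the even convex function
with $\chi_q'' = \tanh^{2q}$ and $\chi_q(0) = \chi_q'(0) = 0$. It satisfies
$0 \leq \chi_q(t) \leq t^{2q+2}$ and $|\chi_q'(t)| \leq |t|$. Since
$\chi_q''(t) \geq 1/2$ for $|t| \geq \frac12\log 8q$, we have
$\chi_q(t) \geq t^2/16$ for $|t| \geq \log 8q$. Also $|\tanh| \leq 1$
within distance $\pi/4$ of the real axis. By Cauchy's estimate, the $r$th
derivative of any positive integer power of $\tanh$ is bounded by $2^r r!$.

\begin{proof}[Proof of Proposition \ref{prop:mode}]
  Let $p = d-1$, $u = (u_0, \ldots, u_p)$ and
  $\bar u = p^{-1/2}\sum_{j=1}^p u_j$. Define $\varphi(.)$ by
  $\varphi(0) = 0$ and $\varphi'(t) = t + \log\cosh t$. Put
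  \[g_0(u) = n\Big\{\tfrac12|u|^2 + \tfrac12(u_0 - \bar u)^2
  + \sum_{j=1}^p\varphi(u_j)\Big\}, \qquad
  g_1(u) = g_0(u) + n\chi_q(u_0).\]
  Both are minimized at zero, where their derivatives agree up to order
  $2q+1$. Their normalized Hessians lie between $I$ and $5I$. Their higher
  derivative arrays are diagonal, so the bounds on powers of $\tanh$ give
  the stated conditions.

  Let $x = n^{1/2}u$, and take expectations under the density proportional
  to $e^{-g_1}$. The gradient of $g_1(.)$ has mean zero. Its component
  $j = 0$, and the sum of its other components, give
  \begin{align*}
    E\bar x &= 2Ex_0 + n^{1/2}E\chi_q'(n^{-1/2}x_0), \\
    Ex_0 - 3E\bar x &= (n/p)^{1/2}\sum_{j=1}^p E\log\cosh(n^{-1/2}x_j).
  \end{align*}
  As $\var x_0 \leq 1$, the first equation gives
  $|E\bar x| \leq 3|Ex_0| + 1$. The conditional density of $x_j$ given the
  other coordinates is at most $\{5/(2\pi)\}^{1/2} < 1$, so
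  $|x_j| \geq 1/4$ with probability at least $1/2$. The right side of the
  second equation is therefore at least $c\,(p/n)^{1/2}$, and
  $10|Ex_0| + 3 \geq c\,(p/n)^{1/2}$.

  If $d \geq Cn^2\log^2q$ with $C$ large enough, it follows that
  $|Eu_0| \geq c\, d^{1/2}/n \geq \log 8q$. By two applications of Jensen's
  inequality, the difference between the log-integrals is
  \[\log E\exp\{n\chi_q(u_0)\} \geq n\chi_q(Eu_0) \geq c\, d/n. \qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:glmm_all}]
  Let $z_i = \Sigma^{1/2}Z_i$, so that $|z_i| \leq \sigma$ and
  $h^{(r)} = \sum_i b^{(r)}(\eta_i)z_i^{\otimes r}$ for $r \geq 2$.
  Condition \ref{cond:convex} holds because $0 \leq b'' \leq 1/4$.

  Write $p = b'$ and $\bar p = 1 - p$, so $b'' = p\bar p$. The derivative
  of $p^i\bar p^j$ is $ip^i\bar p^{j+1} - jp^{i+1}\bar p^j$. By induction,
  $b^{(r+1)}$ is a combination of monomials of degree $r+1$ divisible by
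  $p\bar p$, whose coefficients have absolute sum at most $r!$. So
  $|b^{(r+1)}| \leq r!\, b''$. Writing $z_i^TS$ for the contraction of
  $z_i$ with the first index of $S$,
  \[|a^Th^{(r+1)}S| \leq r!\,\sigma^{r-1}\sum_i b''(\eta_i)\,
  |z_i^Ta|\,|z_i^TS| \leq r!\,\sigma^{r-1}|a|_G|S|_G\]
  by the Cauchy--Schwarz inequality. So Condition \ref{cond:analytic}
  holds, and Theorem \ref{thm:analytic} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:glmm_rate}]
  Write $\bar\eta_i = E_\pi\eta_i$, and define
  \[g^+(u) = g(u) + \sum_{i=1}^n\chi_k(\eta_i - \bar\eta_i).\]
  Let $\ell^+$, $\ell_k^+$ and $\epsilon_k^+$ refer to $g^+(.)$. Since
  $g^+ \geq g$, we have $\ell_k^+ \leq \ell_k$. Jensen's inequality gives
  $\ell - \ell^+ \leq E_\pi(g^+ - g)$, so
  \begin{equation}
    \label{eq:plus}
    \epsilon_k \leq \epsilon_k^+
    + \sum_{i=1}^n E_\pi(\eta_i - \bar\eta_i)^{2k+2}.
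  \end{equation}

  We bound the sum first. Let $a = M^{-1}Z_i$, so that
  $Z_i = \Sigma^{-1}a + \sum_l(Z_l^Ta)Z_l$ and $a^TMa = \tau_i$. By the
  Cauchy--Schwarz inequality,
  \[Z_i^T(g^{(2)})^{-1}Z_i \leq a^T\Sigma^{-1}a
  + \sum_l(Z_l^Ta)^2/b''(\eta_l).\]
  The Brascamp--Lieb inequality shows that $\eta_l$ has variance at most
  $\sigma^2$ under every exponential tilt of $\pi$. Hence
  \[E_\pi\{1/b''(\eta_l)\} \leq 4E_\pi\cosh\eta_l
  \leq 4e^{R + \sigma^2/2}.\]
  A second use of the inequality gives
  $\var_\pi\eta_i \leq 4e^{R+\sigma^2/2}\tau_i$. The law of $\eta_i$ is
  log-concave, so its central moment of order $2k+2$ is at most
  $C_k(\var_\pi\eta_i)^{k+1}$ \citep{Borell1974}. The sum in
  \eqref{eq:plus} therefore satisfies the required bound.

  It remains to bound $\epsilon_k^+$. Treating the cases
  $|\eta - \bar\eta_i| \leq 1$ and $|\eta - \bar\eta_i| > 1$ separately, we
  find
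  \[\gamma \leq b''(\eta) + \chi_k''(\eta - \bar\eta_i) \leq 2\]
  for all $\eta$. So in the parameterization $x = (\gamma M)^{1/2}u$,
  $g^+(.)$ satisfies Condition \ref{cond:convex} with
  $1 + \lambda = 2/\gamma$. Put $z_i = (\gamma M)^{-1/2}Z_i$, omitting any
  which are zero. Then $|z_i|^2 = \tau_i/\gamma$ and
  $\sum_iz_iz_i^T \preceq I/\gamma$. For $3 \leq r \leq k+2$, the $r$th
  derivative of $g^+(.)$ is $T(r-2)$, where
  \[T(\zeta) = \sum_i w_i\,|z_i|^{\zeta+2-r}z_i^{\otimes r}, \qquad
  |w_i| \leq C_k.\]
  If $\re\zeta = 0$, then
  $|a^TT(\zeta)S| \leq C_k\sum_i|z_i^Ta|\,|z_i^TS|
  \leq C_k\gamma^{-1}|a|\,|S|$. If $\re\zeta = k$, then
  \[|T(\zeta)|^2 \leq C_k\sum_{i,l}|z_i|^k|z_l|^k(z_i^Tz_l)^2
  \leq C_k\sum_{i,l}|z_i|^{2k}(z_i^Tz_l)^2
  \leq C_k\gamma^{-1}\sum_i|z_i|^{2k+2}.\]
  Lemma \ref{lem:tree} applies with $K = C_k/\gamma$ and
  $\Delta = \gamma^{-k-1}\sum_i\tau_i^{k+1}$. It gives
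  $\epsilon_k^+ \leq C_k\gamma^{-3k-3}\sum_i\tau_i^{k+1}$, which completes
  the proof.
\end{proof}
\end{appendices}

\end{document}
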